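\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\kinf}{\mathcal K_{\inf}}
\newcommand{\kgeq}{\mathcal K_{\geq}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat\mu}

\title{A General Formula for the Minimax Regret\\ of Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

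\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of the stochastic $K$-armed bandit problem, up to universal constant factors, for every family of reward distributions that is dominated or compact and whose means form a compact set. It is of order $\inf_{\eps>0}\{T\eps+K\,b(\eps)\}$, where $b$ is the cost of a testing problem on a single arm. No convexity or entropy condition is needed, and no logarithmic factor is lost. For convex families the formula has a closed form: it is the worst case of the Burnetas--Katehakis bound, with $\log T$ replaced by $\log(1+T\kinf/K)$. In general, regret $O(\sqrt{KT})$ is attainable if and only if the mean can be estimated at the parametric rate. Finally, for every compact family with unbounded minimax regret, we give one anytime randomized policy that is minimax optimal up to a universal constant at all horizons, and asymptotically optimal wherever $\kinf$ is continuous. This covers the bounded-variance and heavy-tailed models.
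\end{abstract}

\section{Introduction}

In a stochastic bandit problem, each of $K\geq2$ arms produces independent rewards with an unknown distribution $F_k$, of mean $\mu_k$, that belongs to a known family $\cF$. A policy pulls one arm $A_t$ per round and sees only its reward. With $\mu^\star=\max_k\mu_k$, $\Delta_k=\mu^\star-\mu_k$ and $N_k(T)=\sum_{t\leq T}\ind(A_t=k)$, its regret is
\[
\cR_T(F_1,\dots,F_K)=\sum_{k=1}^K\Delta_k\,\bE[N_k(T)]\;.
\]
There are two classical benchmarks. The first fixes the instance and lets $T$ grow. \citet{LR85} and \citet{BK96} showed that a policy with sub-polynomial regret on every instance satisfies, for each sub-optimal arm,
\begin{equation}\label{eq:BK}
\liminf_{T\to\infty}\frac{\bE[N_k(T)]}{\log T}\geq\frac1{\kinf(F_k,\mu^\star)}\;,\qquad
\kinf(F,y)=\inf\{\KL(F,G):G\in\cF,\ \mu_G>y\}\;,
\end{equation}
where $\mu_G$ is the mean of $G$. A policy that matches \eqref{eq:BK} is \emph{asymptotically optimal}. The second benchmark fixes $T$ and takes the worst instance. It is the \emph{minimax regret}
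\[
\cR^\star(K,T)=\inf_{\text{policies}}\ \sup_{(F_1,\dots,F_K)\in\cF^K}\cR_T(F_1,\dots,F_K)\;.
\]

\paragraph{Families of distributions}
Formula \eqref{eq:BK} applies to any family. The order of $\cR^\star$ has instead been computed family by family. It is $\sqrt{KT}$ for rewards in $[0,1]$ \citep{AB09}, and $K^{1-1/p}T^{1/p}$ under a bound on the moment of order $p\in(1,2]$ \citep{BCL13,WS21}. Our aim is a counterpart of \eqref{eq:BK} for the minimax regret.

\subsection{Algorithms that are optimal in both senses}

\citet{BSH23} gave a common analysis of Minimum Empirical Divergence (MED) and of a variant of Thompson Sampling called TS$^\star$. It proves asymptotic optimality for many families, including the non-convex ones defined by a centered moment condition. Their worst-case bounds need a reduction to squared gaps. They ask which conditions would give regret $\sqrt{KT}$ up to logarithmic factors, so that one analysis could cover both benchmarks.

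The asymptotic side is now well understood. Optimal policies exist for heavy-tailed and other non-parametric families \citep{AJK21,PA26}, and \citet{Ramdas26} characterized the families on which \eqref{eq:BK} is attainable. That characterization is pointwise and gives no worst-case bound. Policies that are optimal in both senses are known for particular families, notably one-parameter exponential families \citep{MG17} and distributions on $[0,1]$ \citep{GHMS22}. \citet{QJZ25} come within a factor $\sqrt{\log K}$ with a MED-type policy for exponential families.

\subsection{General characterizations of minimax rates}

For the estimation of a linear functional over a convex family, \citet{DL91} showed that the minimax rate is given by a Hellinger modulus of continuity. The decision-estimation coefficient of \citet{FKQR21} carries this idea to interactive problems far more general than ours. Its upper and lower bounds are separated by an estimation complexity, such as the entropy of the model. For convex models with bounded rewards, this can be replaced by the logarithm of the number of decisions or of a fractional covering number \citep{FRSS22,Chen24}. We know of no earlier characterization for general reward families that is exact up to constants, even in the convex case.

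\subsection{Outline and contributions}

We address two questions.
\begin{center}
\emph{Which property of a family determines its minimax regret?\\ Must a policy give up asymptotic optimality to attain it?}
\end{center}
After the preliminaries of Section~\ref{sec:prelim}, Theorem~\ref{th:main} in Section~\ref{sec:main} answers the first question for all $K$ and $T$, with constants that do not depend on the family. Section~\ref{sec:app} derives the closed form for convex families (Theorem~\ref{th:convex}), and a necessary and sufficient condition for regret $O(\sqrt{KT})$ (Corollary~\ref{cor:power}). Section~\ref{sec:both} shows that the two benchmarks can be met together on compact families (Theorem~\ref{th:both}).

The last two results supply the condition sought by \citet{BSH23}, without logarithmic factors. Our policies have the structure of TS$^\star$ but use different statistics. We make no claim about MED or TS$^\star$ in their original form, nor about computational efficiency.

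\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and terminology}

The family $\cF$ consists of Borel distributions on $\R$ with finite means. We write $M=\{\mu_F:F\in\cF\}$ and $D=\sup M-\inf M$. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$. The Bernoulli divergence is $\kl$. In all upper bounds, arm $1$ is an optimal arm.

A \emph{test} on $n$ observations is a Borel function $\varphi:\R^n\to[0,1]$, read as the probability of \emph{discarding} the arm. Its expectation under $F^{\otimes n}$ is $\bE_F\varphi$. We attach an independent uniform variable to each reward and use it to randomize the tests. Each arm thus has an i.i.d.\ sequence of observations, and the outcome of a test is a function of these observations.

The \emph{$r$-fold vote} of a test applies it to the first $r$ disjoint blocks of observations. The vote is \emph{low} if at least $3r/8$ blocks lead to a discard. There is a universal $c_0\in(0,1)$ such that
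\begin{equation}\label{eq:vote}
\begin{aligned}
\bE_F\varphi\geq\tfrac12&\ \Longrightarrow\ \bP_F(\text{the vote is not low})\leq e^{-c_0r}\;,\\
\bE_G\varphi\leq\delta\leq\tfrac14&\ \Longrightarrow\ \bP_G(\text{the vote is low})\leq\delta^{c_0r}\leq e^{-c_0r}\;.
\end{aligned}
\end{equation}
This follows from Chernoff's bound, since $\kl(3/8,\delta)/\log(1/\delta)$ is bounded away from zero on $(0,1/4]$.

\subsection{The policies under study}

We use the structure of TS$^\star$ \citep{BSH23}. Let $\hmu_n$ be an estimator of the mean from $n$ observations, with values in $M$. We write $\hmu_{k,n}$ for its value on the first $n$ observations of arm $k$, and $\hmu_k(t)=\hmu_{k,N_k(t-1)}$. The same convention applies to other statistics. The \emph{leaders} at round $t$ are the arms that attain $\hmu^\star(t)=\max_k\hmu_k(t)$.

A \emph{candidate-set policy} pulls each arm once. At each round $t>K$ it then computes from the history a set $\cA_t$ that contains the leaders, and draws $A_t$ uniformly from $\cA_t$. We count pulls with the following standard argument \citep{AG17,BSH23}.

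\begin{lemma}[Counting pulls]\label{lem:count}
For every arm $k$ and $n\geq1$, let $E_{k,n}$ be an event determined by the first $n$ observations of arm $k$. A candidate-set policy satisfies
\begin{align}
\bE\sum_{t>K}\ind\big(A_t=k,\ E_{k,N_k(t-1)}\big)&\leq\sum_{n\geq1}\bP(E_{k,n})\;,\label{eq:count1}\\
\bE\sum_{t>K}\ind\big(A_t=k,\ 1\in\cA_t,\ E_{1,N_1(t-1)}\big)&\leq\sum_{n\geq1}\bP(E_{1,n})\;.\label{eq:count2}
\end{align}
\end{lemma}

\begin{proof}
For each $n$, at most one round has $A_t=k$ and $N_k(t-1)=n$. This gives \eqref{eq:count1}. When $1\in\cA_t$, the conditional probability of pulling $k$ is at most that of pulling $1$. Hence \eqref{eq:count2} follows from \eqref{eq:count1} for arm $1$.
\end{proof}

\section{Theoretical results: the minimax regret of a general family}\label{sec:main}

\paragraph{Summary}
We define a testing problem on one arm. We then show that tests for this problem can be assembled into a policy, and that tests can be extracted from any policy. Each direction loses only a constant factor.

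\subsection{Conditions on the family and screening cost}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $M$ is compact, $D>0$, and at least one of the following holds:
\begin{itemize}
\item[(i)] $\cF$ is \emph{dominated} by a $\sigma$-finite measure;
\item[(ii)] $\cF$ is \emph{compact} for the Wasserstein distance $W_1$, that is, weakly closed and uniformly integrable.
\end{itemize}
\end{assumption}

If $M$ is unbounded, the minimax regret is already infinite after one round. Condition (i) covers the usual parametric models. Condition (ii) covers the usual bounded-support and moment models, which are not dominated.

\begin{definition}[Screening cost]\label{def:b}
Let $x<y$ be in $M$ and $\eps>0$. We denote by $s_\eps(x,y)\in\{1,2,\dots,\infty\}$ the smallest sample size of a test $\varphi$ such that, for all $F,G\in\cF$,
\begin{equation}\label{eq:screen}
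\bE_F\varphi\geq\frac12\quad\text{if }\mu_F\leq x\;,\qquad
\bE_G\varphi\leq\frac{\eps}{4\eps+\mu_G-y}\quad\text{if }\mu_G\geq y\;.
\end{equation}
The \emph{screening cost} of $\cF$ is
\[
b(\eps)=\sup\big\{(y-x)\,s_\eps(x,y):\ x,y\in M,\ y-x\geq\eps\big\}\;,\qquad\sup\emptyset=0\;.
\]
\end{definition}

To interpret this, suppose that an arm of mean $y$ is already available and that a new arm must be screened. The test should often discard an arm of mean at most $x$. Discarding a better arm $G$ loses $\mu_G-y$ per round, and \eqref{eq:screen} keeps the expected loss below $\eps$. Running the test on an arm of mean $x$ costs $(y-x)s_\eps(x,y)$.

We also use the ordinary testing complexity $s(x,y)\leq s_\eps(x,y)$, defined with $1/4$ as the second bound in \eqref{eq:screen}. For $\Delta\in(0,D]$, let $\bar s(\Delta)$ be the supremum of $s(x,y)$ over $x,y\in M$ with $y-x\geq\Delta$. Directly from the definitions, $b$ is non-increasing and
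\begin{equation}\label{eq:basic}
b(\eps)\geq D\ \text{ for }\eps\leq D\;,\qquad b(\eps)=0\ \text{ for }\eps>D\;,\qquad \Delta\,\bar s(\Delta)\leq b(\Delta)\;.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{th:main}
For every family satisfying Assumption~\ref{ass}, every $K\geq2$ and every $T\geq1$,
\[
\cR^\star(K,T)\ \asymp\ \Phi(K,T):=\inf_{\eps>0}\big\{T\eps+K\,b(\eps)\big\}\;.
\]
The upper bound is attained by a candidate-set policy.
\end{theorem}

By \eqref{eq:basic} we always have
\begin{equation}\label{eq:Phi}
\min\{K,T\}\,D\leq\Phi(K,T)\leq TD\;.
\end{equation}
The upper bound uses two statistics, which are built in Appendices~\ref{app:est} and~\ref{app:U}. The first is a tournament estimator in the style of \citet{Birge06}. It does not depend on $\eps$.

\begin{lemma}[Mean estimate]\label{lem:est}
There are estimators $\hmu_n$ with values in $M$ such that, for all $F\in\cF$, $n\geq1$ and $u\in(0,D]$,
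\[
\bP_F(|\hmu_n-\mu_F|\geq u)\leq C\exp\Big(-\frac{c\,n\,u}{b(u/8)}\Big)\;.
\]
In particular, the sum of these probabilities over $n\geq1$ is at most $C\,b(u/8)/u$.
\end{lemma}

\begin{lemma}[Upper confidence sequence]\label{lem:U}
If $b(\eps)<\infty$, there are statistics $U_n=U^\eps_n\in M\cup\{\infty\}$ of the first $n$ observations such that, for all $F\in\cF$,
\begin{align}
\bP_F\Big(\inf_nU_n\leq\mu_F-u\Big)&\leq C\Big(\frac{\eps}{\eps+u}\Big)^2&&\text{for all }u>0\;,\label{eq:valid}\\
\sum_{n\geq1}\bP_F(U_n>v)&\leq\frac{C\,b(\eps)}{v-\mu_F}&&\text{for all }v\in M\text{ with }v\geq\mu_F+2\eps\;.\label{eq:power}
\end{align}
\end{lemma}

The difficulty in Lemma~\ref{lem:U} is that the gap $v-\mu_F$ is unknown. Running one test for each of its dyadic values would multiply the error probability by $\log(D/\eps)$. We avoid this by testing each scale against the previous scale that is occupied by $M$. The errors allowed in \eqref{eq:screen} then form a convergent series.

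From now on, all policies use the estimator of Lemma~\ref{lem:est}. The next bound is stated in a form that will also serve in Section~\ref{sec:both}.

\begin{proposition}\label{prop:regret}
Let $b(\eps)<\infty$, let $g\geq0$, and let $I$ be a finite set of rounds after round $K$. Suppose that, for $t\in I$, every arm $k\in\cA_t$ is a leader, or satisfies $U_k(t)>\hmu^\star(t)$, or satisfies $N_k(t-1)<g$. Then the expected regret of the rounds in $I$ is at most
\[
C\big(|I|\eps+K\,b(\eps)\big)+KgD+D\sum_{t\in I}\bP\big(1\notin\cA_t,\ \hmu^\star(t)<\min\{U_1(t),\mu^\star\}\big)\;.
\]
\end{proposition}

\begin{proof}
Pulls of arms with $\Delta_k<16\eps$ cost at most $16|I|\eps$. Pulls with $N_k(t-1)<g$ cost at most $KgD$. Consider any other pull $A_t=k$, and set $m_k=\mu_k+\Delta_k/2$. Note that $b(\Delta_k/16)\leq b(\eps)$. One of the following cases occurs.

\emph{(a) $\hmu^\star(t)\geq m_k$ and $k$ is a leader.} Then $\hmu_k(t)\geq\mu_k+\Delta_k/2$. By \eqref{eq:count1} and Lemma~\ref{lem:est}, the expected number of such pulls is at most $Cb(\eps)/\Delta_k$.

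\emph{(b) $\hmu^\star(t)\geq m_k$ and $U_k(t)>\hmu^\star(t)$.} Let $v_k=\min(M\cap[m_k,\infty))$. Since $\hmu^\star(t)\in M$, we have $U_k(t)>v_k$. By \eqref{eq:count1} and \eqref{eq:power}, the same bound holds.

\emph{(c) $\hmu^\star(t)<m_k$ and $1\in\cA_t$.} Then $\hmu_1(t)\leq\mu^\star-\Delta_k/2$. By \eqref{eq:count2} and Lemma~\ref{lem:est}, the same bound holds again. Cases (a)--(c) therefore cost at most $CKb(\eps)$ in total.

\emph{(d) $\hmu^\star(t)<m_k$ and $U_1(t)\leq\hmu^\star(t)$.} Then $\Delta_k\leq2(\mu^\star-\inf_nU_{1,n})_+$. This variable does not depend on $k$, and its expectation is at most $C\eps$ by integration of \eqref{eq:valid}. This case costs at most $C|I|\eps$.

\emph{(e) $\hmu^\star(t)<m_k$, $1\notin\cA_t$ and $U_1(t)>\hmu^\star(t)$.} This case is covered by the last term of the bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
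Choose $\eps$ with $T\eps+Kb(\eps)\leq2\Phi(K,T)$. Let $\cA_t$ consist of the leaders and of the arms with $U_k(t)>\hmu^\star(t)$. The initial pulls cost at most $\Phi(K,T)$ by \eqref{eq:Phi}. For the other rounds, apply Proposition~\ref{prop:regret} with $g=0$. Its last term is zero.
\end{proof}

\paragraph{Proof ideas for the lower bound}
We run a given policy on a simulated bandit in which one arm is the arm to be tested. A first simulation contains an arm of mean $y$. It yields a test that rarely discards arms far above $y$. A second simulation contains only bad arms and is stopped early. It yields a test that also protects arms with mean close to $y$. In both, the bad arms are drawn from a common prior, which produces the factor $K$. A minimax theorem then removes the prior. The full proof is in Appendix~\ref{app:lower}.

\subsection{Discussion}

Theorem~\ref{th:main} implies a scaling law that holds for every family:
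\[
\cR^\star(K,Km)\asymp K\,\cR^\star(2,2m)\qquad\text{for all }K\geq2,\ m\geq1\;.
\]
In particular, no family forces an additional factor that grows with $K$, such as $\sqrt{\log K}$.

The upper bound uses only the compactness of $M$. Moreover, neither direction uses the linearity of the mean. The theorem therefore remains true when arms are ranked by another functional with compact range, such as a risk measure, provided that this functional is continuous in case (ii).

\section{Applications of Theorem~\ref{th:main}}\label{sec:app}

In examples, the screening cost can be bounded with ordinary tests and with the KL divergence. The next lemma is proved in Appendix~\ref{app:bounds}.

\begin{lemma}\label{lem:bounds}
For $\eps\in(0,D]$,
\begin{equation}\label{eq:beta}
b(\eps)\leq C\sup_{\eps\leq\Delta\leq D}\Delta\,\bar s(\Delta)\log\frac{e\Delta}{\eps}\;.
\end{equation}
If $F,G\in\cF$ and $y\in M$ satisfy $\mu_F+\eps\leq y\leq\mu_G$, then
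\begin{equation}\label{eq:KLb}
b(\eps)\geq c\,\frac{y-\mu_F}{\KL(F,G)}\,\log\Big(4+\frac{\mu_G-y}{\eps}\Big)\;.
\end{equation}
\end{lemma}

\subsection{Convex families}

Convex families include all those defined by a support constraint and by any number of uncentered moment constraints. For them, the function $\kinf$ determines both benchmarks.

\begin{theorem}\label{th:convex}
If $\cF$ is convex, then for all $K\geq2$ and $T\geq1$,
\[
\cR^\star(K,T)\ \asymp\ \sup_{F\in\cF,\ y>\mu_F}\ K\,\frac{y-\mu_F}{\kinf(F,y)}\,\log\Big(1+\frac{T\,\kinf(F,y)}{K}\Big)\;,
\]
where the expression is extended by continuity when $\kinf(F,y)\in\{0,\infty\}$. The lower bound holds without convexity as soon as $M$ is an interval.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Up to a factor $2$, the expression in the supremum is the regret predicted by \eqref{eq:BK} for $K-1$ copies of $F$ and one arm of mean $y$, with a modified logarithm. Modifications of this kind go back to \citet{Lai87} and \citet{AB09}. The dimension of $\cF$ plays no role.

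\subsection{Polynomial rates}

\begin{corollary}\label{cor:power}
Let $\alpha\in(0,1)$. The following are equivalent, with constants that may depend on $\cF$ and $\alpha$:
\begin{itemize}
\item[(a)] $\cR^\star(K,T)=O(K^{1-\alpha}T^\alpha)$, uniformly over $T\geq K\geq2$;
\item[(b)] $\bar s(\Delta)=O(\Delta^{-1/(1-\alpha)})$ on $(0,D]$;
\item[(c)] there are estimators $\widetilde\mu_n$ with $\sup_{F\in\cF}\bE_F|\widetilde\mu_n-\mu_F|=O(n^{\alpha-1})$.
\end{itemize}
In particular, regret $O(\sqrt{KT})$ is attainable if and only if the mean can be estimated at rate $n^{-1/2}$.
\end{corollary}

\begin{proof}
Let $q=1/(1-\alpha)>1$. Under (b), inequality \eqref{eq:beta} gives $b(\eps)=O(\eps^{1-q})$. Taking $\eps=(K/T)^{1/q}$ in Theorem~\ref{th:main} gives (a), and integrating Lemma~\ref{lem:est} over $u$ gives (c). Under (c), comparing $\widetilde\mu_n$ with $(x+y)/2$ gives (b), by Markov's inequality.

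Under (a), Theorem~\ref{th:main} gives a constant $a\geq D$ with $\Phi(2,T)<aT^\alpha$ for all $T\geq1$. Take $T=\lceil(a/\Delta)^q\rceil$. There is $\eps\leq aT^{\alpha-1}\leq\Delta$ with $b(\eps)\leq aT^\alpha$. By \eqref{eq:basic}, $\bar s(\Delta)\leq aT^\alpha/\Delta=O(\Delta^{-q})$, which is (b).
\end{proof}

\subsection{Shifted exponential distributions}

Outside the polynomial range, the estimation rate does not determine the regret. Let $Z$ be a standard exponential variable, and let $\cF^\pm$ be the family of the laws of $\theta\pm Z$ for $\theta\in[0,1]$. The map $X\mapsto1-X$ exchanges the two families, so their estimation problems are identical. However, for $T\geq K$,
\[
\cR^\star(K,T)\asymp K\ \text{ on }\cF^+\;,\qquad \cR^\star(K,T)\asymp K\log(1+T/K)\ \text{ on }\cF^-\;.
\]
To see this, index the means by $\theta$. On $\cF^+$, discard when one of $\lceil1/(y-x)\rceil$ observations is below $y$. This test satisfies \eqref{eq:screen} for every $\eps$. Hence $b\leq2$, and \eqref{eq:Phi} gives the matching lower bound. On $\cF^-$, discard when all of $\lceil2/(y-x)\rceil$ observations are at most $x$. This shows that $\bar s(\Delta)\leq3/\Delta$, so $b(\eps)\leq C\log(e/\eps)$, and we take $\eps=K/T$. The lower bound follows from Theorem~\ref{th:convex}, because the divergence from $\theta=0$ to $\theta=1$ equals $1$.

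On $\cF^+$ we have $\kinf(F,y)=\infty$ for all $y>\mu_F$. Convexity therefore cannot be dropped from the upper bound of Theorem~\ref{th:convex}.

\section{An anytime policy that is optimal in both senses}\label{sec:both}

In this section $\cF$ is compact in the sense of Assumption~\ref{ass}(ii). By uniform integrability, the empirical mean converges in probability uniformly over $\cF$. Hence $\bar s$ is finite, and so is $b$, by \eqref{eq:beta}. We define
\[
\kgeq(F,y)=\inf\{\KL(F,G):G\in\cF,\ \mu_G\geq y\}\;.
\]
We have $\kinf(F,y-\eta)\leq\kgeq(F,y)\leq\kinf(F,y)$ for all $\eta>0$. The two functions therefore agree wherever $\kinf(F,\cdot)$ is continuous. \citet{BSH23} also require continuity of their divergence.

We fix $K$ and assume that $\cR^\star(K,T)\to\infty$ as $T\to\infty$. This excludes only families for which \eqref{eq:BK} is zero at every instance. Indeed, if \eqref{eq:BK} is positive somewhere, then \eqref{eq:KLb} shows that $b(\eps)\to\infty$ as $\eps\to0$, so $\Phi(K,\cdot)$ is unbounded.

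\subsection{The policy}

We add a second way to remove an arm from the candidate set. Statistics with the optimal growth rate against a weakly compact null hypothesis are known \citep{RR26}. We prove the version that we need in Appendix~\ref{app:L}.

\begin{lemma}\label{lem:L}
There are statistics $L_n(y)$, non-decreasing in $y\leq\max M$, such that for all $F\in\cF$:
\begin{itemize}
\item[(a)] $\bP_F(\exists n:L_n(\mu_F)\geq z)\leq e^{-z}$ for all $z>0$;
\item[(b)] if $y\in M$ and $0<r<\kgeq(F,y)$, then $\sum_n\bP_F(L_n(y-\eta)<nr)<\infty$ for all small enough $\eta>0$.
\end{itemize}
\end{lemma}

For $j\geq0$ let $T_j=\max\{T:\Phi(K,T)\leq2^jD\}$, and let $T_{-1}=0$. These times are finite, and $T_j\geq2^j$ by \eqref{eq:Phi}. \emph{Epoch $j$} consists of the rounds $T_{j-1}<t\leq T_j$. Choose $\eps_j>0$ with
\begin{equation}\label{eq:epsj}
T_j\eps_j+K\,b(\eps_j)\leq2^{j+1}D\;.
\end{equation}
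Let $f(t)=\log t+2\log\log t$. At a round $t>K$ of epoch $j$, the set $\cA_t$ consists of the leaders and of the arms $k$ that satisfy both of the following conditions, with $n=N_k(t-1)$:
\begin{align}
&L_{k,n}(\hmu^\star(t))<f(t)\;,\label{eq:check1}\\
&U^{\eps_j}_{k,n}>\hmu^\star(t)\quad\text{or}\quad n<2^j/K\;.\label{eq:check2}
\end{align}
No data are discarded between epochs.

\subsection{Analysis}

\begin{theorem}\label{th:both}
Let $\cF$ be compact, with unbounded minimax regret. The policy above satisfies
\[
\sup_{(F_1,\dots,F_K)\in\cF^K}\cR_T(F_1,\dots,F_K)\leq C\,\cR^\star(K,T)\qquad\text{for all }T\geq1\;,
\]
with a universal constant $C$. On every instance, it also satisfies
\[
\limsup_{T\to\infty}\frac{\bE[N_k(T)]}{\log T}\leq\frac1{\kgeq(F_k,\mu^\star)}\qquad\text{for every sub-optimal arm }k\;.
\]
\end{theorem}

\begin{proof}
Let $B_t=\{\exists n:L_{1,n}(\mu^\star)\geq f(t)\}$. By Lemma~\ref{lem:L}(a), $\sum_{t\geq3}\bP(B_t)\leq C$. If $\hmu^\star(t)\leq\mu^\star$ and arm $1$ fails \eqref{eq:check1}, then $B_t$ occurs.

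\emph{Worst case.} Let $T$ belong to epoch $J$. Then $2^JD\leq2\Phi(K,T)$, by the definition of $T_{J-1}$ if $J\geq1$ and by \eqref{eq:Phi} if $J=0$. The initial pulls cost at most $\Phi(K,T)$. For the other rounds, apply Proposition~\ref{prop:regret} to each epoch $j\leq J$, with $\eps=\eps_j$ and $g=2^j/K$. The event in its last term implies $B_t$. By \eqref{eq:epsj}, the total regret is at most
\[
\Phi(K,T)+C\sum_{j\leq J}2^jD+CD\leq C\,\Phi(K,T)\;.
\]
The lower bound of Theorem~\ref{th:main} gives the first claim.

\emph{Fixed instance.} Let $0<r<\kgeq(F_k,\mu^\star)$. Take $\eta\in(0,\Delta_k/2)$ as in Lemma~\ref{lem:L}(b), applied to $F_k$ and $y=\mu^\star$. A pull of $k$ at a round $K<t\leq T$ falls into one of five cases.

(1) $\hmu^\star(t)\geq\mu^\star-\eta$ and $k$ is not a leader. Then \eqref{eq:check1} holds. By \eqref{eq:count1}, the expected number of such pulls is at most
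\[
\sum_{n\geq1}\bP\big(L_{k,n}(\mu^\star-\eta)<f(T)\big)\leq\frac{f(T)}r+\sum_{n\geq1}\bP\big(L_{k,n}(\mu^\star-\eta)<nr\big)=\frac{f(T)}r+O(1)\;.
\]

(2) $\hmu^\star(t)\geq\mu^\star-\eta$ and $k$ is a leader. This contributes $O(1)$, by \eqref{eq:count1} and Lemma~\ref{lem:est}.

(3) $\hmu^\star(t)<\mu^\star-\eta$ and $1\in\cA_t$. This contributes $O(1)$, by \eqref{eq:count2} and Lemma~\ref{lem:est}.

(4) $\hmu^\star(t)<\mu^\star-\eta$ and arm $1$ fails \eqref{eq:check1}. This contributes at most $\sum_{t\geq3}\bP(B_t)\leq C$.

(5) $\hmu^\star(t)<\mu^\star-\eta$ and arm $1$ fails \eqref{eq:check2}. If $t$ is in epoch $j$, then both events
\[
\Big\{\inf_nU^{\eps_j}_{1,n}\leq\mu^\star-\eta\Big\}\qquad\text{and}\qquad\big\{\exists n\geq2^j/K:\ \hmu_{1,n}\leq\mu^\star-\eta\big\}
\]
occur. By \eqref{eq:valid} and Lemma~\ref{lem:est}, their probabilities are at most $a\eps_j^2$ and $ae^{-2a'2^j}$, for some $a,a'>0$ that do not depend on $j$. The probability of their intersection is at most the geometric mean of these bounds. By \eqref{eq:epsj}, this case contributes at most
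\[
\sum_{j\geq0}T_j\,a\,\eps_j\,e^{-a'2^j}\leq aD\sum_{j\geq0}2^{j+1}e^{-a'2^j}<\infty\;.
\]
Hence $\bE[N_k(T)]\leq f(T)/r+O(1)$. Letting $r$ increase to $\kgeq(F_k,\mu^\star)$ gives the second claim.
\end{proof}

\begin{corollary}[Centered moment conditions]
Let $p\in(1,2]$, $B>0$ and $\mu^-<\mu^+$. On the family
\[
\cF=\big\{F:\ \mu_F\in[\mu^-,\mu^+],\ \bE_F|X-\mu_F|^p\leq B\big\}\;,
\]
one anytime policy has worst-case regret $O(K^{1-1/p}T^{1/p})$, uniformly over $T\geq K$, and matches \eqref{eq:BK} at every instance with $\mu^\star<\mu^+$. For bounded variance, the worst-case regret is $O(\sqrt{KT})$.
\end{corollary}

\begin{proof}
The family is uniformly integrable, and it is weakly closed by Fatou's lemma. It contains Gaussian laws with a common variance and three different means, so its minimax regret is unbounded. By the inequality of \citet{vBE65}, the empirical mean $\bar X_n$ satisfies $\bE_F|\bar X_n-\mu_F|^p\leq2Bn^{1-p}$. Corollary~\ref{cor:power} thus applies with $\alpha=1/p$, and Theorem~\ref{th:both} gives the worst-case bound.

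It remains to check that $\kgeq(F,y)=\kinf(F,y)$ for $y<\mu^+$. Let $G\in\cF$ have mean $y$, and let $G_t=(1-t)G+t\delta_{y+t}$. The mean of $G_t$ is $y+t^2$. Its centered moment is at most $(1-t)(B^{1/p}+t^2)^p+t^{1+p}$, which is below $B$ for small $t>0$. So $G_t\in\cF$ for small $t$, and $\KL(F,G_t)\leq\KL(F,G)-\log(1-t)$. We let $t\to0$.
\end{proof}

\section{Conclusion and perspectives}

The minimax regret of a family is determined, for all $K$ and $T$, by its screening cost. For convex families it can be read from $\kinf$. For compact families it can be attained together with the asymptotic lower bound, by a policy that draws uniformly among a set of candidates.

Our constants are large, and the general policy needs near-optimal tests for the family, which may be hard to compute. It would be useful to find sampling procedures that replace these tests, as \citet{BSH23} did for $\kinf$ under moment conditions. Another open problem is to find closed forms for broad classes of non-convex families.

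\appendix

\section{Proofs related to Theorem~\ref{th:main}}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

\paragraph{Construction}
Fix $n$. Let $h$ be the smallest element of $\{2D,D,D/2,\dots\}$ with $b(h)\leq nh$. It exists by \eqref{eq:basic}. The \emph{cells} are the non-empty sets $M\cap[lh,(l+1)h]$ with $l\in\mathbb Z$. They are compact, and there are finitely many of them.

Two cells $I$ and $J$ with $d=\min J-\max I\geq h$ play a match. Take a test that attains $s=s(\max I,\min J)\leq b(h)/d$, and run its $\lfloor n/s\rfloor$-fold vote. The cell $I$ wins if the vote is low, and $J$ wins otherwise. Let $\rho(I)$ be the largest distance from $I$ to a cell that defeats it, with $\rho(I)=0$ if there is none. Let $\widehat I$ be the leftmost minimizer of $\rho$, and set $\hmu_n=\min\widehat I$.

\paragraph{Small deviations}
If $u<4h$, the minimality of $h$ gives $b(u/8)\geq b(h/2)>nh/2>nu/8$. The claimed bound is then trivial for $C\geq e^{8c}$.

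\paragraph{Large deviations}
Let $u\geq4h$, and let $I$ be a cell that contains $\mu_F$. If $|\hmu_n-\mu_F|\geq u$, then $I$ and $\widehat I$ are at distance at least $u-2h\geq u/2\geq h$. One of them defeats the other, so $\rho(I)=\max\{\rho(I),\rho(\widehat I)\}\geq u/2$.

Let $b'=b(u/2)$, so that $0<b'\leq b(h)\leq nh$. The match between $I$ and a cell at distance $d\geq u/2$ has $s\leq b'/d$. By \eqref{eq:vote}, $I$ loses it with probability at most $\exp(c_0-c_0nd/b')$. For each $i\geq0$, at most six cells have $d\in[u/2+ih,\,u/2+(i+1)h)$. Since $nh/b'\geq1$,
\[
\bP_F\big(\rho(I)\geq u/2\big)\leq6e^{c_0}\exp\Big(-\frac{c_0nu}{2b'}\Big)\sum_{i\geq0}e^{-c_0i}\;.
\]
We conclude with $b'\leq b(u/8)$.\qed

\subsection{Proof of Lemma~\ref{lem:U}}\label{app:U}

\paragraph{Construction}
Let $S$ be the finite set of the minima of the non-empty sets $M\cap[l\eps,(l+1)\eps]$, $l\in\mathbb Z$. For $y\in S$, define a finite decreasing sequence in $M$ by $x_0=y$ and
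\[
x_1=\max\{x\in M:y-x\geq\eps\}\;,\qquad x_{i+1}=\max\{x\in M:y-x\geq2(y-x_i)\}\quad(i\geq1)\;,
\]
stopping when the set is empty. For $i\geq1$ we have $x_{i-1}-x_i\geq\max\{\eps,(y-x_i)/2\}$. Therefore
\begin{equation}\label{eq:si}
s_i:=s_\eps(x_i,x_{i-1})\leq\frac{2b(\eps)}{y-x_i}\;.
\end{equation}
Take a test that attains $s_i$, and let $r_0=\lceil4/c_0\rceil$. Let $\tau_i(y)=rs_i$, where $r$ is the first integer $r\geq r_0$ for which the $r$-fold vote is low. Set $\tau_i(y)=\infty$ if there is none. With $\min\emptyset=\infty$, define
\[
\tau(y)=\min_{i\geq1}\tau_i(y)\;,\qquad U_n=\min\{y\in S:\tau(y)\leq n\}\;.
\]

\paragraph{Proof of \eqref{eq:valid}}
Let $y\in S$ with $a=(\mu_F-y)/\eps\geq0$. Since $y-x_{i-1}\geq(i-1)\eps$, the $i$-th test discards with probability at most $\delta_i=1/(3+i+a)\leq1/4$ under $F$. By \eqref{eq:vote},
\[
\bP_F(\tau(y)<\infty)\leq\sum_{i\geq1}\sum_{r\geq r_0}\delta_i^{c_0r}\leq C\sum_{i\geq1}\delta_i^4\leq\frac C{(1+a)^3}\;.
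\]
An interval of length $\eps$ contains at most three points of $S$. Summing over the points $y\leq\mu_F-u$ gives at most $C\sum_{l\geq0}(1+u/\eps+l)^{-3}\leq C(1+u/\eps)^{-2}$.

\paragraph{Proof of \eqref{eq:power}}
Since $v\in M$, there is $y\in S\cap[v-\eps,v]$. It satisfies $y-\mu_F\geq(v-\mu_F)/2\geq\eps$, so $x_1$ exists and $\mu_F\leq x_1$. Let $i$ be the largest index with $\mu_F\leq x_i$. Then $y-\mu_F<2(y-x_i)$, since otherwise $\mu_F$ would belong to the set that defines $x_{i+1}$. By \eqref{eq:vote} and \eqref{eq:si},
\[
\bE_F[\tau(y)]\leq s_i\Big(r_0+\sum_{r\geq r_0}e^{-c_0r}\Big)\leq\frac{C\,b(\eps)}{v-\mu_F}\;.
\]
Finally, $U_n>v$ implies $\tau(y)>n$.\qed

\subsection{Proof of the lower bound}\label{app:lower}

For $x<y$ in $M$, let $H_0=\{F\in\cF:\mu_F\leq x\}$ and $H_1=\{G\in\cF:\mu_G\geq y\}$. Fix one case of Assumption~\ref{ass} that holds. A \emph{prior} on $H_0$ or $H_1$ is a finitely supported probability measure in case (i), and any Borel probability measure in case (ii). The next lemma is a weighted version of the duality between tests and priors due to \citet{Kraft55} and Le Cam \citep[see][]{LeCam86}.

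\begin{lemma}\label{lem:dual}
Let $w:M\cap[y,\infty)\to[4,\infty)$ be continuous, and let $n\geq0$. Suppose that, for all priors $P_0$ on $H_0$ and $P_1$ on $H_1$, some test $\varphi$ on $n$ observations satisfies
\begin{equation}\label{eq:payoff}
\int\bE_F\varphi\;P_0(dF)-2\int w(\mu_G)\,\bE_G\varphi\;P_1(dG)\geq\frac38\;.
\end{equation}
Then $n\geq1$, and some test $\varphi$ on $2n$ observations satisfies $\bE_F\varphi\geq1/2$ on $H_0$ and $\bE_G\varphi\leq1/w(\mu_G)$ on $H_1$.
\end{lemma}

\begin{proof}
A constant test makes the left-hand side of \eqref{eq:payoff} non-positive, so $n\geq1$. We use the minimax theorem of \citet{Fan53} in the following form. If a function on a product of two convex sets is affine in each variable, and one of the sets is compact Hausdorff with the function continuous in that variable, then the supremum and the infimum can be exchanged.

In case (i), with dominating measure $\lambda$, the tests form a weak$^*$ compact subset of $L^\infty(\lambda^{\otimes n})$, and the left-hand side of \eqref{eq:payoff} is weak$^*$ continuous in $\varphi$. In case (ii), $H_0$ and $H_1$ are compact, so the pairs of priors form a weakly compact set. The left-hand side is continuous in the priors when $\varphi$ is continuous. Restricting to continuous tests does not change the supremum for fixed priors, by approximation in $L^1$ of a finite measure.

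In both cases there is a test with $\bE_F\varphi-2w(\mu_G)\bE_G\varphi\geq1/3$ for all $F\in H_0$ and $G\in H_1$. Hence $\bE_F\varphi\geq1/3$ and $\bE_G\varphi\leq1/(2w(\mu_G))$. Apply this test to two blocks, and discard if either does. On $H_0$, this happens with probability at least $5/9$.
\end{proof}

Fix a policy whose regret at time $T$ is at most $R$ on every instance. Some arm is pulled in the first round with probability at most $1/2$. Giving that arm the largest mean and the others the smallest shows that $R\geq D/2$. Set
\[
A=5000\;,\qquad B=256\;,\qquad\eps=AR/T\;.
\]
We show that $Kb(\eps)\leq2AR$. This gives $\Phi(K,T)\leq3AR$, which is the lower bound.

Let $x,y\in M$ with $\Delta=y-x\geq\eps$, and define
\[
n=\Big\lfloor\frac{AR}{K\Delta}\Big\rfloor\leq\frac T2\;,\qquad T'=\Big\lfloor\frac{BR}{\Delta}\Big\rfloor\in\Big[\frac{BR}{2\Delta},\,T\Big]\;.
\]
Fix priors $P_0$ and $P_1$, and write $\bE_0\varphi=\int\bE_F\varphi\,P_0(dF)$.

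\paragraph{First test}
Give arm $1$ a distribution of mean $y$, and draw the distributions of the other arms independently from $P_0$. Each of these arms has gap at least $\Delta$. Averaging also over the draws, some $k\neq1$ satisfies
\[
\bE[N_k(T)]\leq\frac R{(K-1)\Delta}\leq\frac{2R}{K\Delta}\;.
\]
The event $\{N_k(T)\leq n\}$ depends on arm $k$ only through its first $n$ rewards. Let $\varphi_1$ be its probability as a function of these rewards, after averaging over the other arms and the randomness of the policy. Markov's inequality gives $\bE_0\varphi_1\geq1-2/A$.

Now give arm $k$ a distribution $G\in H_1$, leaving the other arms as they were. They all have gap at least $\mu_G-y$, so $R\geq(\mu_G-y)(T-n)\,\bE_G\varphi_1$. Hence
\begin{equation}\label{eq:phi1}
\frac{\mu_G-y}{\eps}\;\bE_G\varphi_1\leq\frac2A\;.
\end{equation}

\paragraph{Second test}
Draw all $K$ distributions independently from $P_0$. Some arm $l$ satisfies $\bE[N_l(T')]\leq T'/K$. The variable
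\[
\Big(1-\frac{N_l(T')}{T'}\Big)\ind\big(N_l(T')\leq n\big)
\]
depends on arm $l$ only through its first $n$ rewards. Let $\varphi_2$ be its average as a function of these rewards. By Markov's inequality,
\[
\bE_0\varphi_2\geq1-\frac1K-\frac{T'}{K(n+1)}\geq\frac12-\frac BA\;.
\]
If arm $l$ is given a distribution $G\in H_1$, every other arm has gap at least $\Delta$. The regret at time $T'$ is then at least $\Delta T'\,\bE_G\varphi_2$, and it is at most $R$. Hence
\begin{equation}\label{eq:phi2}
\bE_G\varphi_2\leq2/B\;.
\end{equation}

\paragraph{Conclusion}
Let $\varphi=\varphi_1\varphi_2$, with both factors evaluated on the same $n$ observations, and let $w(z)=4+(z-y)/\eps$. We have $\varphi\geq\varphi_1+\varphi_2-1$ and $\varphi\leq\min\{\varphi_1,\varphi_2\}$. By \eqref{eq:phi1} and \eqref{eq:phi2}, the left-hand side of \eqref{eq:payoff} is at least
\[
\frac12-\frac{B+2}A-2\Big(\frac8B+\frac2A\Big)\geq\frac38\;.
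\]
Lemma~\ref{lem:dual} gives $s_\eps(x,y)\leq2n\leq2AR/(K\Delta)$. Taking the supremum over $x$ and $y$ yields $Kb(\eps)\leq2AR$.\qed

\section{Proofs for the applications}

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

\paragraph{Proof of \eqref{eq:beta}}
Let $\beta$ be the supremum in \eqref{eq:beta}, which we may assume finite. Let $x,y\in M$ with $\Delta=y-x\geq\eps$. For each $j\geq0$ with $x+2^j\Delta\leq\max M$, set
\[
z_j=\min\big(M\cap[x+2^j\Delta,\infty)\big)\;,\qquad\ell_j=\log(e2^j\Delta/\eps)\geq1\;,\qquad r_j=\lceil2^{j+1}\ell_j/c_0\rceil\;.
\]
We have $s(x,z_j)\leq\beta/(2^j\Delta\ell_j)$. The $r_j$-fold vote of a test that attains $s(x,z_j)$ therefore uses at most $4\beta/(c_0\Delta)$ observations. Run all these votes on the same sample, and discard if they are all low.

If $\mu_F\leq x$, then by \eqref{eq:vote} we fail to discard with probability at most $\sum_je^{-2^{j+1}}\leq1/2$. If $\mu_G\geq y$, choose $j$ with $2^j\Delta\leq\mu_G-x<2^{j+1}\Delta$. Then $\mu_G\geq z_j$, and we discard with probability at most
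\[
e^{-2\ell_j}\leq\frac{\eps}{e^22^j\Delta}\leq\frac{\eps}{4\eps+\mu_G-y}\;,
\]
because $4\eps+\mu_G-y\leq6\cdot2^j\Delta$. Hence $\Delta\,s_\eps(x,y)\leq4\beta/c_0$.

\paragraph{Proof of \eqref{eq:KLb}}
Let $\delta=\eps/(4\eps+\mu_G-y)\leq1/4$. If $s_\eps(\mu_F,y)$ is finite, the data-processing inequality gives
\[
s_\eps(\mu_F,y)\,\KL(F,G)\geq\kl(1/2,\delta)\geq c\log(1/\delta)\;.
\]
We conclude with $b(\eps)\geq(y-\mu_F)\,s_\eps(\mu_F,y)$.\qed

\subsection{Proof of Theorem~\ref{th:convex}}\label{app:convex}

Let $m=T/K$ and $\psi(\kappa)=\log(1+m\kappa)/\kappa$, with $\psi(0)=m$ and $\psi(\infty)=0$. The function $\psi$ is continuous and decreasing. By the definition of $\kinf$, the supremum in the theorem equals $K\Lambda$, where
\[
\Lambda=\sup\big\{(\mu_G-\mu_F)\,\psi(\KL(F,G)):\ F,G\in\cF,\ \mu_G>\mu_F\big\}\leq mD\;.
\]
By Theorem~\ref{th:main}, it suffices to prove that $\inf_\eps\{m\eps+b(\eps)\}\asymp\Lambda$.

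\paragraph{Lower bound}
Let $\Delta=\mu_G-\mu_F>0$ and $\kappa=\KL(F,G)<\infty$. If $\eps>\Delta/2$, then $m\eps\geq\Delta\psi(\kappa)/2$. Otherwise, let $v=\Delta/(2\eps)\geq1$. Since $M$ is an interval, we can apply \eqref{eq:KLb} with $y=\mu_F+\Delta/2$. This gives
\[
m\eps+b(\eps)\geq\frac{c\Delta}\kappa\Big(\frac{m\kappa}v+\log v\Big)\geq\frac{c\Delta}\kappa\log(v+m\kappa)\geq c\,\Delta\,\psi(\kappa)\;.
\]

\paragraph{Upper bound}
Let $H^2(F,G)=1-\int\sqrt{dF\,dG}\in[0,1]$. Bounding KL by the $\chi^2$ divergence gives
\begin{equation}\label{eq:mix}
\KL\Big(F,\frac{F+G}2\Big)\leq\int\frac{(dF-dG)^2}{2(dF+dG)}\leq2H^2(F,G)\;.
\end{equation}
By convexity $(F+G)/2\in\cF$, so in particular $\Lambda>0$. Set $\eps=4\Lambda/m$. We must show that $b(\eps)\leq C\Lambda$, and we may assume that $\eps\leq D$.

Let $\Delta\in[\eps,D]$, and let $x,y\in M$ with $y-x\geq\Delta$. Define $H_0$ and $H_1$ as in Appendix~\ref{app:lower}. Take $F\in H_0$ and $G\in H_1$, and set $\kappa=2H^2(F,G)>0$ and $v=\Delta/\eps\geq1$. By \eqref{eq:mix},
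\begin{equation}\label{eq:Lam}
\Lambda\geq\frac\Delta2\cdot\frac{\log(1+m\kappa)}\kappa\;.
\end{equation}
Since $\Lambda=m\eps/4$ and $\log(1+z)\geq z/(1+z/2)$ for $z\geq0$, this implies $1+m\kappa/2\geq2v$. Hence $1+m\kappa\geq4v-1\geq ev$. Substituting this in \eqref{eq:Lam} gives
\[
H^2(F,G)\geq\gamma:=\frac{\Delta\log(e\Delta/\eps)}{4\Lambda}\qquad\text{for all }F\in H_0,\ G\in H_1\;.
\]
In particular $\gamma\leq1$.

We now use Le Cam's tensorization argument \citep{LeCam86}. Fix priors $P_0$ and $P_1$, and consider the two mixtures $\int F^{\otimes n}P_i(dF)$. Under the $i$-th mixture, the conditional law of an observation given the previous ones is the barycenter of a posterior on $H_i$. It belongs to $H_i$, because this set is convex, and compact in case (ii). By induction on $n$, the Hellinger affinity of the two mixtures is at most $(1-\gamma)^n$. The affinity bounds the sum of the two error probabilities of their likelihood ratio test.

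For $n=\lceil3/\gamma\rceil\leq4/\gamma$ and $w=4$, the left-hand side of \eqref{eq:payoff} for this test is thus at least $1-8e^{-3}\geq3/8$. Lemma~\ref{lem:dual} gives $s(x,y)\leq8/\gamma$. Therefore $\Delta\,\bar s(\Delta)\log(e\Delta/\eps)\leq32\Lambda$, and \eqref{eq:beta} completes the proof.\qed

\section{Proof of Lemma~\ref{lem:L}}\label{app:L}

Let $(g_i)_{i\geq1}$ enumerate the continuous piecewise linear functions that have finitely many nodes, all with rational coordinates, and are constant outside a compact interval. By the Donsker--Varadhan formula and dominated convergence,
\[
\KL(F,G)=\sup_i\big\{\bE_F[g_i(X)]-\log\bE_G[e^{g_i(X)}]\big\}\;.
\]
Define
\[
L_n(y)=\inf_{G\in\cF:\,\mu_G\geq y}\ \max_{i\leq n}\Big\{\sum_{l=1}^ng_i(X_l)-n\log\bE_G[e^{g_i(X)}]-i\Big\}\;.
\]
This is non-decreasing in $y$ and continuous in the observations.

\paragraph{Proof of (a)}
Take $G=F$ in the infimum. For each $i$, the process $\prod_{l\leq n}\big(e^{g_i(X_l)}/\bE_F[e^{g_i(X)}]\big)$ is a non-negative martingale of mean one. Ville's inequality and a union bound give the bound $\sum_{i\geq1}e^{-z-i}\leq e^{-z}$.

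\paragraph{Proof of (b)}
Choose $r'$ with $r<r'<\kgeq(F,y)$. The open sets
\[
O_i=\big\{G\in\cF:\ \bE_F[g_i(X)]-\log\bE_G[e^{g_i(X)}]>r'\big\}
\]
cover the compact set $\{G\in\cF:\mu_G\geq y\}$, so $O_1,\dots,O_J$ cover it for some $J$. The complement of their union in $\cF$ is compact, and all its elements have mean below $y$. Hence $O_1,\dots,O_J$ cover $\{G\in\cF:\mu_G\geq y-\eta\}$ for all small enough $\eta>0$.

By Hoeffding's inequality, outside an event whose probability is exponentially small in $n$, the empirical means of $g_1,\dots,g_J$ are all within $(r'-r)/2$ of their expectations. Outside this event, $L_n(y-\eta)\geq n(r+r')/2-J\geq nr$ for all large $n$.\qed

\end{document}
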